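\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\QQ{\mathbb{Q}}\def\R{\mathbb{R}}\def\N{\mathbb{N}}
\def\cP{\mathcal{P}}\def\cT{\mathcal{T}}\def\cF{\mathcal{F}}\def\cW{\mathcal{W}}
\def\cD{\mathcal{D}}\def\cO{\mathcal{O}}\def\uE{\underline{\mathcal{E}}}
\def\e{\varepsilon}\def\one{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1)}}

\title{\bf On the Robust Optimal Stopping Problem with Borel Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

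\begin{document}
\maketitle

\begin{abstract}
A controller chooses the law of a uniformly nondegenerate It\^o process $X$ from a Markov class of probabilities, which may be mutually singular, and a stopper receives $g(\tau,X_\tau)$. We prove that this game has a value for \emph{every} bounded Borel function $g$, and that hitting times of compact sets are $\e$-optimal. No continuity is required of $g$, of the reward along paths, or of the coefficients. The proof rests on a version of Choquet's capacitability theorem for the lower hitting probability, a set function that is neither subadditive nor continuous along increasing sequences. We derive this version from Borel determinacy and show that it implies Borel determinacy in return. Its extension to analytic sets is equivalent to analytic determinacy, and so cannot be proved in ZFC. The game may have no value if the diffusion degenerates or if the reward is a general Borel function of the path.

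\smallskip\noindent{\bf Keywords:} robust optimal stopping, controller-stopper game, volatility uncertainty, irregular reward, Snell envelope, capacitability, Borel determinacy.
\end{abstract}

\tableofcontents

\section{Introduction}

We solve the robust optimal stopping problem for an arbitrary bounded Borel reward $g(t,X_t)$, when the adverse player controls both the drift and the volatility of a uniformly nondegenerate diffusion $X$ in $\R^d$. Let $\cP$ be the set of laws available to this player and $\cT$ the set of stopping times of $X$. Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:main}
\sup_{K\text{ compact}}\ \inf_{\PP\in\cP}\E_\PP\big[g(\tau_K,X_{\tau_K})\big]
=\sup_{\tau\in\cT}\ \inf_{\PP\in\cP}\E_\PP\big[g(\tau,X_\tau)\big]
=\inf_{\PP\in\cP}\ \sup_{\tau\in\cT}\E_\PP\big[g(\tau,X_\tau)\big],
\end{equation}
where $\tau_K$ is the first time that $(t,X_t)$ is in $K$. The identity has content already for $g=\one_A$. If $(t,X_t)$ visits the Borel set $A$ with probability at least $p$ under every model, then a single rule stops it inside $A$ with probability at least $p-\e$ under every model.

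Bayraktar and Yao \cite{BY} and Nutz and Zhang \cite{NZ} proved the second equality for right-continuous rewards that are uniformly continuous in the path. They stop when the reward meets its nonlinear Snell envelope. Three difficulties arise for Borel rewards.

First, the region where the reward is close to its envelope is merely Borel, so the process need not be in it at the first entrance time. Under one probability the section theorem repairs this. Here the same section must serve uncountably many singular probabilities.

Second, the classical way to find such a section is Choquet's theorem \cite{Ch}, used as in Hunt \cite{Hu}. It does not apply to
\[
c(A)=\inf_{\PP\in\cP}\PP\big((t,X_t)\in A\text{ for some }t\big),
\]
because $c$ is not continuous along increasing sequences (Remark~\ref{rem:notchoquet}). For the same reason, one cannot pass from continuous to Borel rewards by monotone limits.

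Third, the sum of two supermartingales for the nonlinear expectation $\inf_\PP\E_\PP$ need not be a supermartingale. So local majorants of $g$ cannot be combined by adding them.

Our approach is to let the two players play an auxiliary game of perfect information on the state space. The controller reveals finer and finer approximations of a proposed supermartingale majorant of $g$. The stopper zooms in on a point at which she claims that it fails to dominate $g$. By the Krylov--Safonov estimate, finitely many moves suffice at each turn (Proposition~\ref{prop:compact}). The outcomes of a winning strategy of the stopper therefore form a compact set, and this is the set $K$ in \eqref{eq:main}. By Krylov's estimate, the answers of a winning strategy of the controller can be glued into one true majorant (Proposition~\ref{prop:glue}). Martin's theorem \cite{M75} says that one of these two strategies exists.

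The use of determinacy is not an accident of the proof. Theorem~\ref{thm:converse} encodes every infinite binary game in a robust stopping problem for a one-dimensional martingale with variance rate in $[1,3]$. Capacitability for that problem forces the binary game to be determined.

We work in the weak formulation. The probability class is Markov, closed, stable under conditioning and pasting, and uniformly nondegenerate. This covers $G$-Brownian motion with nondegenerate covariances, and controlled diffusions with measurable coefficients. For such classes, Corollary~\ref{cor:path} allows an additional uniformly continuous dependence on the path, and so includes the bounded rewards of \cite{BY,NZ}. Those papers also allow path-dependent classes that are not uniformly nondegenerate, which we do not. Some restriction is necessary: Examples~\ref{ex:path} and~\ref{ex:deg} have lower value $0$ and upper value $1$.

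\medskip\noindent{\bf Relevant Literature.}
Under one probability, optimal stopping of irregular rewards is classical; see El Karoui \cite{EK} and El Karoui, Lepeltier and Millet \cite{ELM}. Grigorova, Imkeller, Ouknine and Quenez \cite{GIOQ} treat irregular rewards for nonlinear expectations with a reference probability. The controller-stopper game was solved in discrete time by Maitra and Sudderth \cite{MS}, for one-dimensional diffusions by Karatzas and Sudderth \cite{KS}, and for drift control by Karatzas and Zamfirescu \cite{KZ}. For controlled volatility in several dimensions, Bayraktar and Huang \cite{BH} used viscosity solutions. The path-dependent case is treated in \cite{BY,NZ} and, with degenerate noise allowed, by Perninge \cite{P1,P2}. These results with controlled volatility in continuous time all assume that the reward is continuous in the state. To our knowledge, \eqref{eq:main} is new even for indicator rewards of one-dimensional $G$-Brownian motion.

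The idea of obtaining inner approximation from an auxiliary game of perfect information comes from Martin's work on Blackwell games \cite{M98}. Zapletal \cite{Za} uses games for subadditive capacities. Martin's argument follows the successive stages of the original game. Continuous time has no first stage, and our game runs through scales in space-time instead. Capacities for fully nonlinear equations are studied by Lee and Lee \cite{LL}. Lemma~\ref{lem:gadget} is modelled on the gap series of Wolff \cite{Wo} and of Llorente, Manfredi and Wu \cite{LMW} for the $p$-Laplacian.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:class} states the assumptions. Section~\ref{sec:snell} studies the upper Snell envelope. The main results are in Section~\ref{sec:main} and the examples in Section~\ref{sec:ex}. Section~\ref{sec:proofs} contains the proofs, and the Appendix three technical lemmata.

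\section{Notation and Preliminaries}\label{sec:prelim}

Fix $T>0$ and $d\ge1$, and let $S=[0,T]\times\R^d$. A point of $S$ is written $z=(t,x)$. Let $X$ be the canonical process on $\Omega=C([0,T];\R^d)$, let $(\cF_s)$ be its raw filtration, and put $Z_s=(s,X_s)$. The $[t,T]$-valued stopping times of $(\cF_s)$ and of $(\cF_{s+})$ form the sets $\cT_t\subset\cT_t^+$. For closed $K\subset S$ and a given initial time $t$,
\[
\tau_K:=\inf\{s\ge t:Z_s\in K\}\wedge T
\]
belongs to $\cT_t$. Probabilities on $\Omega$ carry the weak topology.

We abbreviate lower semicontinuous to lsc. A function $g$ is \emph{upper semianalytic} if every set $\{g>c\}$ is analytic. Borel functions have this property, and the larger class is needed only for Theorem~\ref{thm:converse}. Lebesgue measure on $S$ is denoted by $|\cdot|$. Let $\mu$ be the product of the uniform law on $[0,T]$ and the standard Gaussian law, and write $\|f\|=\int_S|f|\,d\mu$.

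\subsection{Stopping under One Probability}

For bounded, universally measurable $f$ on $S$, put
\[
J(t,\PP,f):=\sup_{\tau\in\cT_t^+}\E_\PP[f(Z_\tau)].
\]
The supremum is unchanged if we use stopping times of the usual $\PP$-augmentation. We need a form of the pathwise duality of Davis and Karatzas \cite{DK}.

\begin{lemm}\label{lem:mart}
Let $g:S\to[0,1]$ be upper semianalytic. For every $t$ and $\PP$ there is a c\`adl\`ag martingale $(M_s)_{s\in[t,T]}$ in the usual augmentation such that $\E_\PP[M_T]=J(t,\PP,g)$ and, $\PP$-a.s.,
\begin{equation}\label{eq:dom}
g(Z_s)\le M_s\wedge M_{s-}\quad\text{for all }s\in[t,T],\qquad\text{where }M_{t-}:=M_t.
\end{equation}
\end{lemm}

\subsection{Infinite Games}

In the games we use, two players move alternately with perfect information and have finitely many legal moves at each turn. A player with no legal move loses. The winner of an infinite play is decided by a payoff set. The game is \emph{determined} if one player has a winning strategy. Games with an open or closed payoff set are determined by the Gale--Stewart theorem. Games with a Borel payoff set are determined by Martin's theorem \cite{M75}. For both, see \cite[Section 20]{Ke}.

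For $W\subset\{0,1\}^\N$, the \emph{binary game} $W$ is played as follows. Player I chooses $y_0,y_2,\dots$, player II chooses $y_1,y_3,\dots$, and I wins if $y\in W$. \emph{Analytic determinacy} is the statement that all games with an analytic payoff set are determined; it is enough to require this of binary games. It follows from the existence of a measurable cardinal \cite{M70}. It implies that $0^\#$ exists \cite{Ha}, and hence fails in G\"odel's constructible universe.

\section{The Probability Class}\label{sec:class}

Let $\omega\otimes_s\omega'$ be the path equal to $\omega$ on $[0,s]$ and to $\omega_s+\omega'_\cdot-\omega'_s$ afterwards. For a stopping time $\theta$ and a kernel $\QQ$, let $\PP\otimes_\theta\QQ$ be the law of $\omega\otimes_{\theta(\omega)}\omega'$ under $\PP(d\omega)\QQ_\omega(d\omega')$.

\medskip\noindent{\bf Standing assumptions.} For each $z=(t,x)\in S$ we are given a nonempty set $\cP(z)$ of probabilities under which $X=x$ on $[0,t]$. There is $\kappa\ge1$ such that the following hold for all $z$ and all $\PP\in\cP(z)$.
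\begin{itemize}
\item[(P0)] The graph of $z\mapsto\cP(z)$ is closed.
\item[(P1)] For $s\in[t,T]$, the conditional law of $X_{\cdot\vee s}$ given $\cF_s$ belongs to $\cP(Z_s)$, $\PP$-a.s.
\item[(P2)] If $\theta\in\cT_t$ and $\QQ$ is an $\cF_\theta$-measurable kernel with $\QQ_\omega\in\cP(Z_\theta(\omega))$, then $\PP\otimes_\theta\QQ\in\cP(z)$.
\item[(P3)] On $[t,T]$, $X$ is a $\PP$-semimartingale with drift $\int b_s\,ds$ and quadratic variation $\int a_s\,ds$, where $|b|\le\kappa$ and $\kappa^{-1}I\le a\le\kappa I$.
\end{itemize}

A \emph{selector} is a Borel map $z\mapsto\QQ_z\in\cP(z)$. The associated nonlinear expectation is
\[
\uE_z[\xi]:=\inf_{\PP\in\cP(z)}\E_\PP[\xi].
\]

We record four consequences of (P3). They hold for all $z$ and $\PP\in\cP(z)$, with $C_0$ depending only on $d,\kappa,T$. By It\^o's formula,
\begin{equation}\label{eq:lyap}
\Lambda(t,x):=e^{\kappa(d+1)(T-t)}(1+|x|^2)\ge1\quad\text{makes $\Lambda(Z)$ a $\PP$-supermartingale.}
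\end{equation}
By the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{eq:bdg}
\E_\PP\Big[\sup_{s\le r\le(s+h)\wedge T}|X_r-X_s|^4\Big]\le C_0h^2.
\end{equation}
In particular, the graph in (P0) is compact over compact sets of $z$.

Krylov's estimate \cite[Chapter 2]{Kr} states that $\E_\PP\int_t^T\one_\Gamma(Z_s)\,ds\le C_0|\Gamma|^{1/(d+1)}$ for Borel $\Gamma$. The expected time spent in $\{|x|>R\}$ is at most $T\Lambda(z)/R^2$. Hence for every $\beta>0$ there is $\delta>0$, independent of $z$ and $\PP$, such that
\begin{equation}\label{eq:krylov}
\mu(\Gamma)\le\delta\quad\Longrightarrow\quad\E_\PP\int_t^T\one_\Gamma(Z_s)\,ds\le\beta\Lambda(z).
\end{equation}

Finally, for $r\le1$ with $t+r^2\le T$, let $C_r(z)=[t,t+r^2]\times\overline B(x,r)$. The Krylov--Safonov estimate \cite{KrS} gives, for each $\gamma>0$, a number $p(\gamma)>0$ depending only on $\gamma,d,\kappa$ such that for closed $\Gamma\subset C_r(z)$,
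\begin{equation}\label{eq:ks}
|\Gamma|\ge\gamma|C_r(z)|\quad\Longrightarrow\quad\PP\big(Z\text{ hits }\Gamma\text{ before }|X-x|\text{ reaches }2r\big)\ge p(\gamma).
\end{equation}

\section{The Upper Snell Envelope}\label{sec:snell}

Following \cite{BY}, we work with the upper Snell envelope
\[
Uf(z):=\inf_{\PP\in\cP(z)}J(t,\PP,f).
\]
The operator $U$ is monotone and commutes with adding constants. We have $Uf\ge f$, with equality at $t=T$. Let
\[
\cW:=\{w:S\to[0,1]\ :\ w\text{ is lsc and }Uw=w\},\qquad\cW(g):=\{w\in\cW:w\ge g\}.
\]
We start with lsc rewards.

\begin{prop}\label{prop:lsc}
Let $f,f_n:S\to[0,1]$ be lsc.
\begin{itemize}
\item[(1)] $Uf$ is lsc, and the infimum defining it is attained by a selector.
\item[(2)] If $f_n\uparrow f$, then $Uf_n\uparrow Uf$.
\item[(3)] $J(t,\PP,Uf)=J(t,\PP,f)$ for every $\PP\in\cP(z)$.
\end{itemize}
Consequently $Uf\in\cW$, and $\cW$ is closed under finite minima and increasing limits of sequences.
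\end{prop}

The other half of the dynamic programming principle is used in the following form.

\begin{lemm}\label{lem:dpp}
Let $f:S\to[0,1]$ and $k\ge0$ be universally measurable. Suppose that a selector $\QQ$ satisfies $J(t,\QQ_z,f)\le k(z)$ for all $z$. Then for all $z$, $\PP\in\cP(z)$ and $\theta\in\cT_t$,
\[
Uf(z)\le\sup_{\tau\in\cT_t^+}\E_\PP\big[\one_{\{\tau<\theta\}}f(Z_\tau)+\one_{\{\tau\ge\theta\}}k(Z_\theta)\big].
\]
\end{lemm}

A general reward can be approximated from above.

\begin{prop}\label{prop:outer}
If $g:S\to[0,1]$ is upper semianalytic, then $Ug=\inf\{w:w\in\cW(g)\}$.
\end{prop}

The next two propositions are the analytic input to the auxiliary game. Cut $[0,T]$ into $2^k$ equal intervals, and cut each spatial coordinate axis at the points $j2^{-k}$, $|j|\le4^k$. Let $\cD_k$ be the resulting finite family of closed boxes; the outer ones are unbounded. For $f:S\to[0,1]$ put
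\[
[f]_k(z):=\min_{D\in\cD_k,\ z\in D}2^{-k}\Big\lfloor2^k\inf_Df\Big\rfloor.
\]
These functions are lsc and belong to a finite set $\Psi_k$ of lsc functions $S\to[0,1]$ that does not depend on $f$. They increase with $k$, and $[f]_k\uparrow f$ everywhere if $f$ is lsc.

\begin{prop}\label{prop:compact}
$\displaystyle\lim_{k\to\infty}\ \sup_{w\in\cW}\|w-[w]_k\|=0$.
\end{prop}

\begin{prop}\label{prop:glue}
For $r,\eta>0$ and $m\ge1$ there is $\delta=\delta(r,\eta,m)>0$ with the following property. Let $f,\psi:S\to[0,1]$ be lsc, and let $w_1,\dots,w_m\in\cW$ satisfy $\|w_i-\psi\|\le\delta$. Suppose that for each $z\in S$ there is $i$ such that $f\le w_i$ on $\overline B(z,r)$. Then $\|(Uf-\psi)^+\|\le\eta$.
\end{prop}

We can now describe the envelope of a general reward.

\begin{prop}\label{prop:structure}
Let $g:S\to[0,1]$ be upper semianalytic, let $u=Ug$, and let $\hat u$ be the largest lsc minorant of $u$. Then
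\[
\hat u\in\cW,\qquad\inf_{w\in\cW(g)}\|w-\hat u\|=0,\qquad u=g\vee\hat u.
\]
For every $\e>0$ there is a selector $\QQ$ with $J(t,\QQ_z,g)\le u(z)+\e\Lambda(z)$ for all $z$.
\end{prop}

In particular, $u$ is Borel when $g$ is.

\section{Robust Optimal Stopping}\label{sec:main}

The central step is an approximation from inside.

\begin{thm}\label{thm:inner}
Let $g:S\to[0,1]$ be Borel. There are compact sets $K_1\subset K_2\subset\dots\subset\{g>0\}$ such that
\[
Ug=g\vee\sup_nU(g\one_{K_n})\quad\text{everywhere on }S.
\]
\end{thm}

\begin{thm}\label{thm:main}
Let $g:S\to\R$ be bounded and Borel, and let $u=Ug$. For every $z=(t,x)$,
\begin{equation}\label{eq:value}
u(z)=\sup_{K\text{ compact}}\uE_z[g(Z_{\tau_K})]
=\sup_{\tau\in\cT_t}\ \inf_{\PP\in\cP(z)}\E_\PP[g(Z_\tau)]
=\inf_{\PP\in\cP(z)}\ \sup_{\tau\in\cT_t}\E_\PP[g(Z_\tau)],
\end{equation}
and the same holds with $\cT_t^+$. Moreover, $\uE_z[u(Z_\tau)]\le u(z)$ for all $\tau\in\cT_t^+$. For every $\e>0$ there are compact sets $K_n\subset\{g>u-\e\}$, independent of $z$, such that
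\begin{equation}\label{eq:mart}
\lim_{n\to\infty}\uE_z\big[u(Z_{\tau_{K_n}})\big]=u(z)\quad\text{whenever }g(z)<u(z).
\end{equation}
\end{thm}

Equation \eqref{eq:mart} replaces the martingale property up to the first contact time in \cite{BY}. An exactly optimal stopping time need not exist, as the reward $g(t,x)=t\one_{\{t<T\}}$ shows.

\begin{cor}\label{cor:path}
Let $G:S\times\Omega\to\R$ be bounded and Borel. Suppose that $|G(z,\omega)-G(z,\omega')|\le\rho(\sup|\omega-\omega'|)$ for some modulus of continuity $\rho$. Then $Y_s:=G(Z_s,X_{\cdot\wedge s})$ satisfies
\[
\sup_{\tau\in\cT_0}\ \inf_{\PP\in\cP(0,x)}\E_\PP[Y_\tau]=\inf_{\PP\in\cP(0,x)}\ \sup_{\tau\in\cT_0}\E_\PP[Y_\tau].
\]
\end{cor}

For analytic $A\subset S$, let $c_z(A):=\inf_{\PP\in\cP(z)}\PP(Z_s\in A\text{ for some }s\in[t,T])$. We call $A$ \emph{capacitable} if
\[
\sup\{c_z(K):K\subset A\text{ compact}\}=c_z(A)=\inf\{c_z(O):O\supset A\text{ open}\}\quad\text{for all }z.
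\]

\begin{cor}\label{cor:cap}
Every Borel set is capacitable.
\end{cor}

When $\cP(z)$ is a single probability, Choquet's theorem gives the same for analytic sets. Under volatility uncertainty the situation is different. Call the \emph{basic model} the class in which $d=T=1$ and $\cP(z)$ consists of all martingale laws starting from $z$ with $1\le a\le3$. In this model write $c=c_{(0,0)}$.

\begin{thm}\label{thm:converse}
In the basic model there are a compact set $\Sigma\subset S$ and a continuous map $\pi:\Sigma\to\{0,1\}^\N$ such that for every $W\subset\{0,1\}^\N$:
\begin{itemize}
\item[(1)] if $c(K)>1/4$ for some compact $K\subset\pi^{-1}(W)$, then I has a winning strategy in the binary game $W$;
\item[(2)] if $c(O)<3/4$ for some open $O\supset\pi^{-1}(W)$, then II has a winning strategy.
\end{itemize}
Moreover, the following statements are equivalent:
\begin{itemize}
\item[(a)] Theorems~\ref{thm:inner} and~\ref{thm:main} hold with ``Borel'' replaced by ``upper semianalytic'', for all classes satisfying (P0)--(P3);
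\item[(b)] every analytic set is capacitable in the basic model;
\item[(c)] analytic determinacy holds.
\end{itemize}
\end{thm}

Thus Corollary~\ref{cor:cap} gives back the determinacy of Borel binary games. If ZFC is consistent, it does not prove the extension of that corollary to analytic sets.

\begin{rem}\label{rem:notchoquet}
The set function $c$ is not subadditive. By Lemma~\ref{lem:gadget}, the sets $\{1\}\times\{\phi\ge0\}$ and $\{1\}\times\{\phi<0\}$ can both have $c\le\e$, while their union has $c=1$. The proof of Theorem~\ref{thm:converse} also gives Borel sets $A_n\uparrow\Sigma$ with $c(A_n)\le1/4$ and $c(\Sigma)\ge3/4$.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Controlled Diffusions with Measurable Coefficients}

For $z\in S$, let $\Theta(z)$ be a nonempty compact convex set of pairs $(b,a)$ obeying the bounds in (P3). Assume that its support function $H(z,q)=\max_{\vartheta\in\Theta(z)}q\cdot\vartheta$ is Borel in $z$. Let $\cP(z)$ consist of the laws under which $X=x$ on $[0,t]$, (P3) holds, and $(b_s,a_s)\in\Theta(Z_s)$ for $ds\times\PP$-a.e.\ $(s,\omega)$ with $s\ge t$.

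\begin{prop}\label{prop:example}
This class satisfies (P0)--(P3).
\end{prop}

For the equation $dX=b(t,X,\alpha)\,dt+\sigma(t,X,\alpha)\,dB$, take $\Theta(z)$ to be the closed convex hull of the values of $(b,\sigma\sigma^\top)(z,\cdot)$. This is the usual relaxed weak formulation. The basic model has $\Theta=\{0\}\times[1,3]$.

\subsection{Two Games without a Value}

\begin{exam}[Path-dependent reward]\label{ex:path}
Consider the basic model started at $(0,0)$. Let $q_t$ be the upper limit of the sums of squared dyadic increments of $X$ on $[0,t]$. It is $\cF_t$-measurable and equals $\langle X\rangle_t$ a.s.\ under every $\PP$. Put $Y_{1/n}=1$ if either $q_{1/n}=1/n$, or $q_{1/m}>1/m$ for all $m\ge n$. Put $Y_t=0$ in all other cases.

Since $\langle X\rangle_t-t$ is nondecreasing, $Y_{1/n}\to1$ a.s.\ under every $\PP$. So the upper value is $1$. Now fix $\tau\in\cT_0^+$. Let the variance rate be $1$ up to an irrational time $\delta$ and $3$ afterwards. The expected reward is at most the Wiener measure of $\{0<\tau<\delta\}$, which tends to $0$ with $\delta$. So the lower value is $0$.
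\end{exam}

\begin{exam}[Degenerate diffusion]\label{ex:deg}
Let $d=T=1$, $a=0$ and $b\in[0,1]$, and start at $(0,0)$. Let $L_n=\{(t,t-1/n):t\ge1/n\}$ and $A=\{t>0\}\setminus\bigcup_nL_n$, and take $g=\one_A$.

Every admissible path meets $A$. Otherwise the continuous function $t-X_t$, which starts at $0$, would take values in $\{1,\frac12,\frac13,\dots\}$ for all $t>0$. By the predictable section theorem, the upper value is $1$. Now let $s$ be the value of $\tau\in\cT_0^+$ on the zero path. If $s=0$, that path pays $0$. If $s>1/n$, then $\tau\ge1/n$ on the path $(t-1/n)^+$, which therefore pays $0$. So the lower value is $0$.
\end{exam}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the result in Section~\ref{sec:prelim}}

\pf{Lemma~\ref{lem:mart}}
Work in the usual augmentation. The family $\operatorname{ess\,sup}_{\sigma\ge\tau}\E_\PP[g(Z_\sigma)|\cF_\tau]$ is a bounded supermartingale system \cite{EK}. It is therefore aggregated by an optional strong supermartingale $V$ \cite{DL}. The martingale $M$ in the Mertens decomposition of $V$ \cite[Appendix I]{DM} satisfies $M\ge V$ and $M_t=V_t$. Thus $\E_\PP[M_T]=J(t,\PP,g)$, and $g(Z_\tau)\le M_\tau$ for every stopping time $\tau$.

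If $\tau$ is predictable, then $g(Z_\tau)$ is $\cF_{\tau-}$-measurable, and conditioning gives $g(Z_\tau)\le M_{\tau-}$. The optional and predictable section theorems now give \eqref{eq:dom} for every Borel $g'\le g$.

For $g$ itself, take a Borel version of $M$. The set of $(s,\omega)$ where \eqref{eq:dom} fails is analytic. Suppose that its projection on $\Omega$ is not null. The Jankov--von Neumann theorem gives a universally measurable section $\sigma$ of this set. Choose a Borel $g'\le g$ that equals $g$ almost everywhere for the law of $Z_\sigma$. Then \eqref{eq:dom} fails for $g'$ with positive probability, a contradiction. \qed

\subsection{Proofs of the results in Section~\ref{sec:snell}}

\pf{Proposition~\ref{prop:lsc}}
Part (1) is contained in Lemma~\ref{lem:rules}. For (2), the lsc functions $J(t,\cdot,f_n)$ increase to $J(t,\cdot,f)$ on the compact set $\cP(z)$, so their minima converge.

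For (3), take $M$ from Lemma~\ref{lem:mart} for $f$, and fix $s\ge t$. Let $\PP^s$ be the conditional law in (P1). The payoff of a rule of Lemma~\ref{lem:rules} at $(s,\PP^s)$ is a.s.\ equal to
\[
\E_\PP\Big[\sum_jp_j(X_{\cdot\vee s})f(Z_{s_j\vee s})\,\Big|\,\cF_s\Big]\le\E_\PP[M_T|\cF_s].
\]
Countably many rules suffice, so (P1) gives $Uf(Z_s)\le J(s,\PP^s,f)\le\E_\PP[M_T|\cF_s]$ a.s. Hence $\E_\PP[Uf(Z_\tau)]\le J(t,\PP,f)$ for every finitely valued $\tau\in\cT_t$. Since $Uf$ is lsc, such times suffice to compute $J(t,\PP,Uf)$. The reverse inequality follows from $Uf\ge f$.

By (1) and (3), $Uf\in\cW$. Closure under minima follows from monotonicity of $U$, and closure under increasing limits from (2). \qed

\pf{Lemma~\ref{lem:dpp}}
By (P2), $\PP\otimes_\theta\QQ_{Z_\theta}\in\cP(z)$. Let $\tau\in\cT_t^+$. By Galmarino's test, the event $\{\tau<\theta\}$ and the value of $Z_\tau$ on it depend only on the path up to $\theta$. For $\omega\in\{\tau\ge\theta\}$, the map $\omega'\mapsto\tau(\omega\otimes_{\theta(\omega)}\omega')$ belongs to $\cT^+_{\theta(\omega)}$. Its payoff under $\QQ_{Z_\theta(\omega)}$ is therefore at most $k(Z_\theta(\omega))$. Integrate in $\omega$ and take the supremum over $\tau$. \qed

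\pf{Proposition~\ref{prop:outer}}
Every $w\in\cW(g)$ satisfies $w=Uw\ge Ug$. Conversely, fix $\PP\in\cP(z)$ and $\e>0$, and take $M$ from Lemma~\ref{lem:mart}. By Lusin's theorem there is a compact $\Gamma\subset\Omega$ with $\PP(\Gamma)\ge1-\e$ on which \eqref{eq:dom} holds and $\omega\mapsto M(\omega)$ is continuous into Skorokhod space. Then $\underline M_s(\omega):=(M_s\wedge M_{s-})(\omega)$ is lsc on the compact set $[t,T]\times\Gamma$. Define
\[
f(y):=1\wedge\inf\{\underline M_s(\omega):(s,\omega)\in[t,T]\times\Gamma,\ Z_s(\omega)=y\}.
\]
For $c<1$, the set $\{f\le c\}$ is a continuous image of a compact set. So $f$ is lsc. Also $f\ge g$ by \eqref{eq:dom}, and $f(Z_\tau)\le M_\tau+\one_{\Gamma^c}$ a.s.\ for every $\tau\in\cT_t^+$. Thus $Uf\in\cW(g)$ and $Uf(z)\le J(t,\PP,g)+\e$. \qed

\pf{Proposition~\ref{prop:compact}}
Otherwise there are $w_n\in\cW$ with $\inf_n\|w_n-[w_n]_n\|>0$. Pass to a subsequence along which $\inf_Ow_n$ converges for every $O$ in a countable base of $S$. All limits below are along this subsequence. Put $w(z):=\sup_{O\ni z}\lim_n\inf_Ow_n$. This function is lsc, and at every $z$:
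\begin{itemize}
\item[(i)] for each $\delta>0$ there is a neighborhood of $z$ on which $w$, and $w_n$ for all large $n$, are at least $w(z)-\delta$;
\item[(ii)] there are $z_n\to z$ with $\limsup_nw_n(z_n)\le w(z)$.
\end{itemize}
By (i), $\liminf_n[w_n]_n\ge w$. So we reach a contradiction once we show that $\mu(A_n)\to0$ for each $\e>0$, where $A_n:=\{w_n>w+\e\}$.

Fix $z$ with $t<T$, and fix $\gamma>0$. Take $\delta=\e p(\gamma)/2$ in (i), and take $z_n=(t_n,x_n)$ from (ii). Let $r$ be so small that, for large $n$, the cylinder $[t_n,t_n+r^2]\times\overline B(x_n,2r)$ lies in the neighborhood given by (i).

Suppose that $n$ is large and $|A_n\cap C_r(z_n)|>\gamma|C_r(z_n)|$. Choose a closed subset $\Gamma$ of this intersection with the same lower bound. Starting from $z_n$, let $\tau$ be the first time at which $Z\in\Gamma$, or $|X-x_n|=2r$, or the time is $t_n+r^2$. By \eqref{eq:ks},
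\[
w_n(z_n)\ge\uE_{z_n}[w_n(Z_\tau)]\ge w(z)-\delta+\e p(\gamma)=w(z)+\delta.
\]
By (ii), this happens for only finitely many $n$. Hence $\limsup_n|A_n\cap C_r(z)|\le\gamma|C_r(z)|$ for all small $r$.

It follows that any weak-$*$ limit point of $\one_{A_n}$ in $L^\infty$ has averages over $C_r(z)$ that tend to $0$ as $r\to0$, at every $z$ with $t<T$. By Lebesgue's differentiation theorem for parabolic cylinders, it vanishes a.e. Therefore $\mu(A_n)\to0$. \qed

\pf{Proposition~\ref{prop:glue}}
{\it The controller follows one $w_i$ for a short time, and switches at a point where all the $w_i$ nearly agree.}

For an integer $N$, put $h=T/N$ and $\beta=\eta/(8(N+1)\|\Lambda\|)$. By \eqref{eq:bdg}, the probability that $X$ moves by more than $r/2$ during a given interval of length $2h$ is $O(N^{-2})$. Fix $N$ so large that this probability is at most $\beta$ and $2h\le r/2$.

By Markov's inequality there is a closed set $G\subset\{\max_i|w_i-\psi|\le\beta\}$ with $\mu(G^c)\le2m\delta/\beta$. Using \eqref{eq:krylov}, choose $\delta$ so small that $\mu(G^c)\le\eta/2$ and
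\[
\E_\PP\int_t^T\one_{G^c}(Z_s)\,ds\le h\beta\Lambda(z)\quad\text{for all }z\text{ and }\PP\in\cP(z).
\]
Let $G_j=G\cap\{t\ge jh\}$. We show by backward induction that
\begin{equation}\label{eq:ind}
Uf\le\psi+4(N-j+1)\beta\Lambda\quad\text{on }G_j,\qquad j=N,\dots,0.
\end{equation}
On $G_N$ we have $Uf=f\le\max_iw_i\le\psi+\beta$.

Let $j<N$ and $z\in G_j$. Choose $i$ with $f\le w_i$ on $D=\overline B(z,r)$. By the induction hypothesis, $Uf\le w_i+(4(N-j)+1)\beta\Lambda$ on $G_{j+1}$. If $Z$ leaves $D$ by time $\tau_{G_{j+1}}$, then either $X$ moves by more than $r/2$ by time $t+2h$, or $Z$ stays in $G^c$ throughout $[t+h,t+2h]\subset[t,T]$. This has probability at most $2\beta\Lambda(z)$. Lemma~\ref{lem:switch} and $w_i(z)\le\psi(z)+\beta$ now give \eqref{eq:ind}.

Taking $j=0$, we get $\|(Uf-\psi)^+\|\le\eta/2+\mu(G^c)\le\eta$. \qed

\pf{Proposition~\ref{prop:structure}}

\step{1} We have $U\hat u\le w$ for all $w\in\cW(g)$, so $U\hat u\le u$ by Proposition~\ref{prop:outer}. Since $U\hat u$ is lsc, $U\hat u\le\hat u$. Thus $\hat u\in\cW$.

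The set $\cW(g)$ is closed under finite minima. So for each $k$ it contains a $w$ with $\inf_Dw\le\inf_Du+2^{-k}$ for all $D\in\cD_k$. Then $[w]_k-2^{-k}$ is an lsc minorant of $u$, whence
\[
0\le w-\hat u\le w-[w]_k+2^{-k}.
\]
Proposition~\ref{prop:compact} gives $\inf_{w\in\cW(g)}\|w-\hat u\|=0$.

\step{2} {\it We build a majorant of $g$ on $\{t>t_0\}$ that uses better and better elements of $\cW(g)$ as $t\downarrow t_0$.}
Let $h_k=2^{-k}T$ and $\beta_k=2^{-k-2}\e$ for $k\ge0$. By step 1 and \eqref{eq:krylov}, there are a decreasing sequence $w_k\in\cW(g)$ and closed sets $G_k\subset\{w_k\le\hat u+\beta_k\}$ such that
\[
\E_\PP\int_t^T\one_{G_k^c}(Z_s)\,ds\le h_{k+2}\beta_k\Lambda(z)\quad\text{for all }z\text{ and }\PP\in\cP(z).
\]
The function $F(t_0,z):=\sup_kw_k(z)\one_{\{t>t_0+h_{k+1}\}}$ is jointly lsc. It is at least $g(z)$ when $t>t_0$, and at most $w_k(z)$ when $t\le t_0+h_k$.

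Fix $z_0=(t_0,x_0)$ and $n$. Put
\[
f=F(t_0,\cdot),\qquad f_n=f\one_{\{t>t_0+h_{n+1}\}},\qquad G_k'=G_k\cap\{h_{k+2}\le t-t_0\le h_{k+1}\}.
\]
We claim that
\[
Uf_n\le\hat u+\Big(\beta_k+2\sum_{j<k}\beta_j\Big)\Lambda\quad\text{on }G_k'.
\]
For $k=0$ this follows from $f_n\le w_0$. For $k\ge1$ and $z\in G_k'$, apply Lemma~\ref{lem:switch} with $w=w_k\ge\hat u$, $D=\{t\le t_0+h_k\}$ and the target set $G'_{k-1}$. To leave $D$ before reaching the target, $Z$ must stay in $G_{k-1}^c$ for a time $h_{k+1}$. This has probability at most $\beta_{k-1}\Lambda(z)$, and the claim follows by induction.

Apply the lemma once more at $z_0$, with $w=\hat u$, $D=\{t\le t_0+h_{n+1}\}$ and the target $G_n'$. Note that $f_n=0$ on this $D$. Since $2\sum_j\beta_j=\e$, we obtain $Uf_n(z_0)\le\hat u(z_0)+\e\Lambda(z_0)$. By Proposition~\ref{prop:lsc}(2), the same bound holds for $Uf(z_0)$.

\step{3} By Lemma~\ref{lem:rules} there is a selector $\QQ$ such that $\QQ_{z_0}$ minimizes $J(t_0,\cdot,F(t_0,\cdot))$ over $\cP(z_0)$, for every $z_0$. Under $\QQ_{z_0}$,
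\[
g(Z_s)\le Uf(Z_s)+\big(g(z_0)-Uf(z_0)\big)^+\quad\text{for all }s\ge t_0.
\]
Proposition~\ref{prop:lsc}(3) and step 2 give
\[
u(z_0)\le J(t_0,\QQ_{z_0},g)\le g(z_0)\vee Uf(z_0)\le(g\vee\hat u)(z_0)+\e\Lambda(z_0).
\]
Since $u\ge g\vee\hat u$ and $\e$ is arbitrary, the remaining assertions follow. \qed

\subsection{Proofs of the results in Section~\ref{sec:main}}

\pf{Theorem~\ref{thm:inner}}
Let $u=Ug$ and fix a number $v<\|\hat u\|$. In steps 1--3 we find a compact set $K\subset\{g>0\}$ such that
\begin{equation}\label{eq:K}
w\in\cW\ \text{ and }\ w\ge g\text{ on }K\quad\Longrightarrow\quad\|w\|>v.
\end{equation}

\step{1} {\it The auxiliary game.}
Let $O=S\cap\{|x|<R\}$. By \eqref{eq:lyap}, $u\le U(g\one_O)+\Lambda/R^2$. So we can fix $R$ and $\eta_0>0$ such that
\begin{equation}\label{eq:O}
w\in\cW\ \text{ and }\ w\ge g\text{ on }O\quad\Longrightarrow\quad\|w\|>v+\eta_0.
\end{equation}
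For $n\ge1$, let $r_n=2^{-n}$. Let $\cO_n$ consist of the open balls of radius $4r_n$ centered at the points of a finite $r_n$-net of $O$. Every closed ball of radius $r_n$ that meets $O$ lies in a member of $\cO_n$. By Propositions~\ref{prop:glue} and~\ref{prop:compact}, we can choose positive numbers $\eta_0>\eta_1>\cdots$ and integers $k_0<k_1<\cdots$ such that
\begin{equation}\label{eq:par}
2\eta_n\le\delta(r_n,\eta_{n-1},\#\cO_n)\quad(n\ge1),\qquad
\sup_{w\in\cW}\|w-[w]_{k_n}\|\le\eta_{n+1}\quad(n\ge0).
\end{equation}

The players alternately choose $\psi_0,B_1,\psi_1,B_2,\dots$. The stopper chooses $B_n\in\cO_n$ such that $O\cap B_1\cap\dots\cap B_n\ne\emptyset$. The controller chooses $\psi_n\in\Psi_{k_n}$ such that
\[
\|\psi_0\|\le v,\qquad\|U\psi_n-\psi_n\|\le\eta_n,\qquad\text{and for }n\ge1,\quad\psi_n\ge\psi_{n-1},\quad\|\psi_n-\psi_{n-1}\|\le\eta_n.
\]
The stopper always has a legal move. In an infinite play, the closures of the sets $O\cap B_1\cap\dots\cap B_n$ shrink to a single point $z^*$, which depends continuously on the play. The stopper wins if
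\begin{equation}\label{eq:win}
g(z^*)>\sup_n\psi_n(z^*).
\end{equation}
This is a Borel condition, so the game is determined.

\step{2} {\it The controller has no winning strategy.}
Suppose that he has one. For a legal sequence $p=(B_1,\dots,B_n)$ of the stopper's moves, let $\psi_p$ be his answer. Write $|p|=n$ and $O_p=O\cap B_1\cap\dots\cap B_n$. The sets $O_p$ with $|p|=n$ cover $O$. Define
\[
f_n(z):=\min\{\psi_p(z):|p|=n,\ z\in\overline{O_p}\}\quad\text{for }z\in O,\qquad f_n:=0\quad\text{off }O.
\]
The functions $f_n$ are lsc and increase with $n$.

Their limit $f$ dominates $g$ on $O$. Indeed, suppose that $z\in O$ and $f(z)<g(z)$. The sequences $p$ with $z\in\overline{O_p}$ and $\psi_p(z)\le f(z)$ form an infinite, finitely branching tree. By K\"onig's lemma it has an infinite branch. The corresponding play has $z^*=z$ and satisfies \eqref{eq:win}, which is impossible.

Fix $n$. By backward induction on $|p|\le n$, we construct $w_p\in\cW$ such that
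\begin{equation}\label{eq:wp}
w_p\ge\psi_p\vee(f_n\one_{O_p}),\qquad\|w_p-\psi_p\|\le\eta_{|p|}.
\end{equation}
If $|p|=n$, take $w_p=U\psi_p$. Let $|p|=j<n$, and put $\varphi=\psi_p\vee(f_n\one_{O_p})$, which is lsc. Each one-step extension $p'$ of $p$ satisfies
\[
w_{p'}\ge\psi_{p'}\ge\psi_p,\qquad\|w_{p'}-\psi_p\|\le2\eta_{j+1}.
\]
Consider a closed ball of radius $r_{j+1}$. If it meets $O_p$, it lies in a legal move $B\in\cO_{j+1}$, and then $\varphi\le w_{(p,B)}$ on it. If it misses $O_p$, then $\varphi=\psi_p\le w_{p'}$ on it for any $p'$. By Proposition~\ref{prop:glue} and \eqref{eq:par}, $w_p:=U\varphi$ satisfies \eqref{eq:wp}.

For the empty sequence, \eqref{eq:wp} gives $\|Uf_n\|\le\|w_\emptyset\|\le v+\eta_0$. Letting $n\to\infty$ and using Proposition~\ref{prop:lsc}, we obtain $\|Uf\|\le v+\eta_0$. But $Uf\in\cW$ dominates $g$ on $O$. This contradicts \eqref{eq:O}.

\step{3} {\it The compact set.}
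By determinacy, the stopper has a winning strategy. Let $K$ be the set of points $z^*$ of all infinite legal plays that follow it. These plays form a compact space, because the sets $\Psi_{k_n}$ are finite. Hence $K$ is compact. By \eqref{eq:win}, $K\subset\{g>0\}$.

Let $w\in\cW$ with $\|w\|\le v$, and let the controller play $\psi_n=[w]_{k_n}$. Since $\psi_n\le U\psi_n\le w$, these moves are legal by \eqref{eq:par}. Also $\sup_n\psi_n=w$ everywhere. The stopper's strategy therefore produces $z^*\in K$ with $g(z^*)>w(z^*)$. This proves \eqref{eq:K}.

\step{4} {\it From integrals to points.}
Choose increasing compact sets $K_n\subset\{g>0\}$ that satisfy \eqref{eq:K} with $v=\|\hat u\|-1/n$. Let $u_n=U(g\one_{K_n})$. By Proposition~\ref{prop:structure}, $\hat u_n\in\cW$ and $\|\hat u_n\|\ge\|\hat u\|-1/n$. The $\hat u_n$ increase and are at most $\hat u$. So their limit $w$ belongs to $\cW$ and equals $\hat u$ a.e.

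Let $z=(t,x)$ with $t<T$, and choose $\PP\in\cP(z)$ with $J(t,\PP,w)=w(z)$. By \eqref{eq:krylov}, for small $h>0$,
\[
w(z)\ge\frac1h\,\E_\PP\int_t^{t+h}w(Z_s)\,ds=\frac1h\,\E_\PP\int_t^{t+h}\hat u(Z_s)\,ds.
\]
Let $h\to0$. Since $\hat u$ is lsc, Fatou's lemma gives $w(z)\ge\hat u(z)$. Thus $u=g\vee\hat u\le g\vee\sup_nu_n\le u$ for $t<T$. At $t=T$ both sides of the asserted identity equal $g$. \qed

\pf{Theorem~\ref{thm:main}}
After an affine change we may assume that $0\le g\le1$. Proposition~\ref{prop:outer} gives $Uu\le u$, and hence $\uE_z[u(Z_\tau)]\le u(z)$.

Fix $\e>0$ and put $A=\{g>u-\e\}=\{g>\hat u-\e\}$. We first show that $U(g\one_A)=u$. Let $w\in\cW(g\one_A)$ and $m=\sup(u-w)^+$. On $A$ we have $g\le w$. Off $A$ we have $g\le u-\e\le w+m-\e$. So $g\le w+(m-\e)^+$, and applying $U$ gives $m\le(m-\e)^+$. Thus $m=0$, and the claim follows from Proposition~\ref{prop:outer}.

Theorem~\ref{thm:inner}, applied to $g\one_A$, now gives compact sets $K_n\subset A$ such that $U(g\one_{K_n})(z)\uparrow u(z)$ whenever $g(z)<u(z)$.

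Let $\PP\in\cP(z)$ and $\e'>0$. Apply Lemma~\ref{lem:dpp} with $f=g\one_{K_n}$, $\theta=\tau_{K_n}$, $k=u+\e'\Lambda$ and the selector of Proposition~\ref{prop:structure}. Since $f(Z_s)=0$ for $t\le s<\theta$, we get $Uf(z)\le\E_\PP[u(Z_\theta)]+\e'\Lambda(z)$. Also $u(Z_\theta)\le g(Z_\theta)+\e$, because either $Z_\theta\in A$ or $\theta=T$. Therefore
\begin{equation}\label{eq:hit}
U(g\one_{K_n})(z)\le\uE_z\big[u(Z_{\tau_{K_n}})\big]\le\uE_z\big[g(Z_{\tau_{K_n}})\big]+\e.
\end{equation}
This proves \eqref{eq:mart}. It also shows that $\sup_K\uE_z[g(Z_{\tau_K})]\ge u(z)$ when $g(z)<u(z)$. When $g(z)=u(z)$, take $K=\{z\}$. The other expressions in \eqref{eq:value}, with either $\cT_t$ or $\cT_t^+$, lie between this supremum and $u(z)$. \qed

\pf{Corollary~\ref{cor:path}}
Assume that $0\le G\le1$. Take the grid $t_i=iT/m$ and a Borel map $\ell:\R^d\to\R^d$ with finite range. For a word $e=(e_0,\dots,e_i)$ in this range, let $\xi^e$ be the path that interpolates it linearly on the grid and is constant after $t_i$. Let $e(i)=(\ell(X_{t_0}),\dots,\ell(X_{t_i}))$. Put $Y'_s=G(Z_s,\xi^{e(i)})$ on $[t_i,t_{i+1})$ and $Y'_T=G(Z_T,\xi^{e(m)})$. By tightness, we can choose $m$ and $\ell$ to make $\sup_\PP\E_\PP[\sup_s|Y_s-Y'_s|]$ as small as we like. It therefore suffices to treat $Y'$.

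Define Borel functions $v_e$ on $\R^d$ by backward induction. For $i=m$, let $v_e(y)=G((T,y),\xi^e)$. For $i<m$, let $v_e=Ug_e(t_i,\cdot)$, where
\[
g_e(t,y):=G((t,y),\xi^e)\one_{\{t<t_{i+1}\}}+v_{(e,\ell(y))}(y)\one_{\{t=t_{i+1}\}}.
\]
Write $V_i=v_{e(i)}(X_{t_i})$, and fix $\e>0$.

At time $t_i$, with $e=e(i)$, let $\tau_i=t_i$ if $g_e(Z_{t_i})=V_i$. Otherwise take the compact sets in \eqref{eq:hit} for $g_e$ and the least $n$ with $U(g_e\one_{K_n})(Z_{t_i})\ge V_i-\e$. This choice is $\cF_{t_i}$-measurable. Let $\tau_i$ be the first hitting time of $K_n$ from $t_i$ on, capped at $t_{i+1}$. The cap does not lower the reward $g_e$. By (P1) and \eqref{eq:hit}, every $\PP$ satisfies
\[
\E_\PP\big[\one_{\{\tau_i<t_{i+1}\}}Y'_{\tau_i}+\one_{\{\tau_i=t_{i+1}\}}V_{i+1}\,\big|\,\cF_{t_i}\big]\ge V_i-2\e.
\]
Stopping at the first $\tau_i$ with $\tau_i<t_{i+1}$, or at $T$ if there is none, earns at least $V_0-2m\e$.

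For the controller, paste successively at each $t_i$ the selector of Proposition~\ref{prop:structure} for $g_{e(i)}$. Call the result $\PP$. As in the proof of Lemma~\ref{lem:dpp}, every $\tau\in\cT_0$ satisfies
\[
\E_\PP\big[\one_{\{t_i\le\tau<t_{i+1}\}}Y'_\tau+\one_{\{\tau\ge t_{i+1}\}}V_{i+1}\big]\le\E_\PP\big[\one_{\{\tau\ge t_i\}}V_i\big]+\e\Lambda(0,x).
\]
Summing over $i$ gives $\E_\PP[Y'_\tau]\le V_0+m\e\Lambda(0,x)$. Let $\e\to0$. \qed

\pf{Corollary~\ref{cor:cap}}
For analytic $A$ we have $c_z(A)=U\one_A(z)$. For Borel sets this is the optional section theorem. In general, a measurable section of the visits to $A$ shows that, under each $\PP$, some Borel subset of $A$ is hit with the same probability.

Inner approximation now follows from Theorem~\ref{thm:inner}; if $z\in A$, use $K=\{z\}$. For outer approximation, fix $\PP$ and approximate the set of paths that miss $A$ on $[t,T]$ from inside by a compact set. The union of the graphs of these paths over $[t,T]$ is compact. Its complement is an open superset of $A$, and is hit with almost the same probability as $A$. \qed

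\pf{Theorem~\ref{thm:converse}}
{\it The time of stopping encodes a play. The stopper can choose the moves of I, while the controller can force those of II.}

\step{1} {\it Construction.}
For binary words $p$ of odd length, choose $\e_p>0$ with $\sum_p\e_p\le1/8$. We define nondegenerate closed intervals $I_p$, starting with $I_\emptyset=[0,1]$. The intervals $I_{p0},I_{p1}$ are disjoint subintervals of $I_p$ of at most half its length. If $|p|$ is even, there is no further condition.

If $|p|$ is odd, let $H_p$ be the left half of $I_p$ and $t_p$ the midpoint of $I_p$. Lemma~\ref{lem:gadget} gives a Lipschitz function $\phi_p$ and feedbacks $a_p^0,a_p^1$ on $H_p$. When $a^i_p$ is used, $(-1)^i\phi_p(X_{t_p})\ge3$ with probability at least $1-\e_p$. By \eqref{eq:bdg}, choose $t_p'\in I_p$ with $t_p'>t_p$ such that the event
\[
N_p:=\Big\{\sup_{s\in[t_p,t_p']}|\phi_p(X_s)-\phi_p(X_{t_p})|>1\Big\}
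\]
has probability at most $\e_p$ under every $\PP$. Take $I_{p0},I_{p1}\subset(t_p,t_p']$. The intervals $H_p$ are then pairwise disjoint.

For $y\in\{0,1\}^\N$, write $y|n=(y_0,\dots,y_{n-1})$, and let $t(y)$ be the point of $\bigcap_nI_{y|n}$. The map $t(\cdot)$ is a homeomorphism onto its image. Choose $R$ with $\PP(\sup|X|>R)\le1/8$ for all $\PP\in\cP(0,0)$. Define
\[
\Sigma:=\big\{(t(y),x):|x|\le R,\ (-1)^{y_n}\phi_{y|n}(x)\ge-1\text{ for all odd }n\big\},\qquad\pi(t(y),x):=y.
\]
Then $\Sigma$ is compact and $\pi$ is continuous.

\step{2} Write $[\sigma]$ for the set of plays that follow a strategy $\sigma$. We claim that for all strategies $\sigma$ of I and $\rho$ of II,
\begin{equation}\label{eq:strat}
c\big(\pi^{-1}[\sigma]\big)\ge\tfrac34,\qquad c\big(\Sigma\setminus\pi^{-1}[\rho]\big)\le\tfrac14.
\end{equation}

Under any $\PP$, with probability at least $3/4$ no $N_p$ occurs and $\sup|X|\le R$. Fix such a path. Let I follow $\sigma$. Let II answer at $p$ with $0$ if $\phi_p(X_{t_p})\ge0$, and with $1$ otherwise. The resulting play $y\in[\sigma]$ has $Z_{t(y)}\in\Sigma$. This proves the first inequality.

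For the second, use the variance rate $a_p^{\rho(p)}$ on each $H_p$, and $2$ at all other times. This feedback is Borel with values in $[1,3]$, so the equation has a weak solution \cite[Section 2.6]{Kr}. With probability at least $3/4$, we have $(-1)^{\rho(p)}\phi_p(X_s)\ge2$ for all $p$ of odd length and all $s\in[t_p,t_p']$. On this event, $Z_{t(y)}\in\Sigma$ forces $y_n=\rho(y|n)$ for every odd $n$. This proves \eqref{eq:strat}.

To obtain the sets in Remark~\ref{rem:notchoquet}, let $W_n$ consist of the plays in which II either plays $1$ before turn $n$ or never plays $1$. Then $W_n\uparrow\{0,1\}^\N$, and II has a winning strategy in each $W_n$. Take $A_n=\pi^{-1}(W_n)$.

\step{3} Let $K$ be as in (1). By \eqref{eq:strat}, the closed set $\pi(K)$ meets every $[\rho]$. By the Gale--Stewart theorem, I has a winning strategy in $\pi(K)\subset W$.

Let $O$ be as in (2). The set $W'=\{0,1\}^\N\setminus\pi(\Sigma\setminus O)$ is open, contains $W$, and satisfies $\pi^{-1}(W')\subset O$. By \eqref{eq:strat}, it contains no $[\sigma]$. So II has a winning strategy in $W'$, and hence in $W$.

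\step{4} The proof of Corollary~\ref{cor:cap} shows that (a) implies (b). If (b) holds and $W$ is analytic, then $\pi^{-1}(W)$ is capacitable. So (1) or (2) applies, which gives (c).

Finally, assume (c) and let $g$ be upper semianalytic. The results of Section~\ref{sec:snell} apply to $g$. Condition \eqref{eq:win} is analytic, so the auxiliary game is determined and the proof of Theorem~\ref{thm:inner} goes through. In the proof of Theorem~\ref{thm:main}, the set $A=\{g>\hat u-\e\}$ is analytic, so $g\one_A$ is upper semianalytic. That proof also goes through, which gives (a). \qed

\subsection{Proof of the result in Section~\ref{sec:ex}}

\pf{Proposition~\ref{prop:example}}
The map $\Theta$ has a Borel selection. The corresponding equation has a weak solution \cite[Section 2.6]{Kr}, so $\cP(z)\ne\emptyset$. Condition (P3) holds by definition. Conditions (P1) and (P2) hold because the differential characteristics after a stopping time are those of the conditional laws, both under conditioning and under pasting \cite[Sections 3 and 4]{NN}.

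For (P0), let $z_n\to z$ and $\PP_n\to\PP$ with $\PP_n\in\cP(z_n)$. Under $\PP_n$, let $L=(\int b\,ds,\int a\,ds)$. These processes are uniformly Lipschitz, so the laws of $(X,L)$ converge along a subsequence. In the limit, $L$ gives the characteristics of $X$ in the filtration of $(X,L)$, and its density obeys the bounds in (P3).

For fixed $q$ and $t<r<s$, the inequality
\[
q\cdot(L_s-L_r)\le\int_r^sH(Z_{r'},q)\,dr'
\]
holds $\PP_n$-a.s.\ for large $n$, and it passes to the limit. Indeed, by \eqref{eq:krylov} we can replace $H(\cdot,q)$ by a bounded continuous function, with an $L^1$ error that is uniformly small under all the laws involved. Using countably many $q,r,s$, we find that $dL_s/ds\in\Theta(Z_s)$ a.e. The differential characteristics in the filtration of $X$ are the optional projection of this density. They lie in $\Theta(Z_s)$ by convexity. Hence $\PP\in\cP(z)$. \qed

\appendix
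\section{Appendix: Technical Lemmata}

As in \cite{BY}, it is useful to reduce the stopper's choices to a countable family. A \emph{rule} consists of dates $s_1<\dots<s_m=T$ and continuous functions $p_j:\Omega\to[0,1]$ such that $p_j$ is $\cF_{s_j}$-measurable and $\sum_jp_j=1$.

\begin{lemm}\label{lem:rules}
Let $F:[0,T]\times S\to[0,1]$ be lsc, and put $\Phi(t,\PP)=J(t,\PP,F(t,\cdot))$. The supremum defining $\Phi$ can be restricted to finitely valued $\tau\in\cT_t$. The function $\Phi$ is the supremum of the payoffs
\[
\E_\PP\Big[\sum_jp_jF(t,Z_{s_j\vee t})\Big]
\]
over a countable family of rules, and it is lsc. The function $z\mapsto\min_{\PP\in\cP(z)}\Phi(t,\PP)$ is lsc, and the minimum is attained by a selector.
\end{lemm}

\begin{proof}
Round $\tau\in\cT_t^+$ strictly upward to a dyadic grid, and cap it at $T$. This gives finitely valued elements of $\cT_t$ that decrease to $\tau$. The first claim follows from Fatou's lemma.

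The payoff of a rule is the average over $y\in(0,1)$ of the payoffs of the stopping times $t\vee\min\{s_j:p_1+\dots+p_j>y\}$. So it is at most $\Phi$. Conversely, let $\tau\in\cT_t$ take values in $\{s_1,\dots,s_m=T\}$. For $j<m$, approximate $\one_{\{\tau=s_j\}}$ in $L^1(\PP)$ by a continuous $\cF_{s_j}$-measurable function $q_j$ with values in $[0,1]$. Put $q_m=1$ and $p_j=q_j\prod_{i<j}(1-q_i)$. The payoff of this rule approximates that of $\tau$.

Thus $\Phi$ is the supremum of the payoffs of all rules. Each payoff is lsc in $(t,\PP)$. So $\Phi$ is lsc, and by Lindel\"of's theorem countably many rules suffice. The graph of $\cP$ is compact over compact sets, so the minimum is attained and is lsc in $z$. The set of minimizing pairs $(z,\PP)$ is Borel with compact sections. It therefore has a Borel selection \cite[Theorem 18.18]{Ke}.
\end{proof}

\begin{lemm}\label{lem:switch}
Let $f:S\to[0,1]$ be lsc, $w\in\cW$ and $\lambda\ge0$. Let $D,G\subset S$ be closed. Suppose that $f\le w$ on $D$ and $Uf\le w+\lambda\Lambda$ on the target set $G$. Then for every $z$,
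\[
Uf(z)\le w(z)+\lambda\Lambda(z)+\sup_{\PP\in\cP(z)}\PP\big(Z_s\notin D\text{ for some }s\in[t,\tau_G]\big).
\]
\end{lemm}

\begin{proof}
Choose $\PP\in\cP(z)$ with $J(t,\PP,w)=w(z)$. Apply Lemma~\ref{lem:dpp} with $\theta=\tau_G$, $k=Uf$ and the selector of Proposition~\ref{prop:lsc}(1). Recall that $Uf=f$ at time $T$. So if $Z$ stays in $D$ on $[t,\theta]$, then
\[
\one_{\{\tau<\theta\}}f(Z_\tau)+\one_{\{\tau\ge\theta\}}Uf(Z_\theta)\le(w+\lambda\Lambda)(Z_{\tau\wedge\theta}).
\]
Otherwise the left side is at most $1$ and the right side is nonnegative. Take expectations and use \eqref{eq:lyap}.
\end{proof}

\begin{lemm}\label{lem:gadget}
For $h,\e>0$ there are a Lipschitz function $\phi:\R\to\R$ and Borel functions $a^0,a^1:[0,h]\times\R\to[1,3]$ with the following property. Every weak solution of $dX_s=\sqrt{a^i(s,X_s)}\,dB_s$, with any initial law, satisfies $\PP\big((-1)^i\phi(X_h)\ge3\big)\ge1-\e$.
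\end{lemm}

\begin{proof}
Let $\varsigma=(-1)^i$. First use the variance rate $2-\varsigma\cos(nx)$ from some time on. Let $m(s)$ and $q(s)$ be the conditional means of $\varsigma\cos(nX)$ and $\cos^2(nX)$ after a further time $s$. By It\^o's formula,
\[
m'=n^2(q/2-m),\qquad q'\ge n^2(1-6q).
\]
Thus $q(s)\ge(1-e^{-6n^2s})/6$. Since $m(0)\ge-1$, there is an absolute constant $L$ such that $m(s)\ge1/24$ whenever $n^2s\ge L$.

Fix $N>72$. Choose times $0=s_0<\dots<s_N<h$ and frequencies $n_j$ such that
\[
n_j^2(s_j-s_{j-1})\ge L,\qquad n_j\sqrt{3(h-s_j)}\le1/N.
\]
This is done recursively: first take $n_j^2(h-s_{j-1})\ge2L$, and then take $s_j$ close to $h$. Put $\phi(x)=\sum_{j=1}^N\cos(n_jx)$. Let $a^i=2-\varsigma\cos(n_jx)$ on $[s_{j-1},s_j)$, and $a^i=2$ from $s_N$ on.

The sum $\sum_j\varsigma\cos(n_jX_{s_j})$ is at least $N/24$ plus a sum of martingale differences with total variance at most $N$. It differs from $\varsigma\phi(X_h)$ by at most $1$ in $L^1$. By Markov's inequality,
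\[
\PP\big(\varsigma\phi(X_h)<3\big)\le\frac{\sqrt N+1}{N/24-3},
\]
which is at most $\e$ for large $N$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BH} E. Bayraktar and Y.-J. Huang, On the multidimensional controller-and-stopper games, \emph{SIAM J. Control Optim.} 51 (2013), 1263--1297.
\bibitem{BY} E. Bayraktar and S. Yao, On the robust optimal stopping problem, \emph{SIAM J. Control Optim.} 52 (2014), 3135--3175; arXiv:1301.0091.
\bibitem{Ch} G. Choquet, Theory of capacities, \emph{Ann. Inst. Fourier} 5 (1953/54), 131--295.
\bibitem{DK} M. H. A. Davis and I. Karatzas, A deterministic approach to optimal stopping, in \emph{Probability, Statistics and Optimisation}, Wiley, 1994, 455--466.
\bibitem{DL} C. Dellacherie and E. Lenglart, Sur des probl\`emes de r\'egularisation, de recollement et d'interpolation en th\'eorie des processus, \emph{S\'eminaire de Probabilit\'es XVI}, Lecture Notes in Math. 920, 1982, 298--313.
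\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.
\bibitem{EK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique, Lecture Notes in Math. 876, Springer, 1981, 73--238.
\bibitem{ELM} N. El Karoui, J.-P. Lepeltier and A. Millet, A probabilistic approach to the reduite in optimal stopping, \emph{Probab. Math. Statist.} 13 (1992), 97--121.
\bibitem{GIOQ} M. Grigorova, P. Imkeller, Y. Ouknine and M.-C. Quenez, Optimal stopping with $f$-expectations: the irregular case, \emph{Stochastic Process. Appl.} 130 (2020), 1258--1288.
\bibitem{Ha} L. Harrington, Analytic determinacy and $0^\#$, \emph{J. Symbolic Logic} 43 (1978), 685--693.
\bibitem{Hu} G. A. Hunt, Markoff processes and potentials I, \emph{Illinois J. Math.} 1 (1957), 44--93.
\bibitem{KS} I. Karatzas and W. Sudderth, The controller-and-stopper game for a linear diffusion, \emph{Ann. Probab.} 29 (2001), 1111--1127.
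\bibitem{KZ} I. Karatzas and I.-M. Zamfirescu, Martingale approach to stochastic differential games of control and stopping, \emph{Ann. Probab.} 36 (2008), 1495--1527.
\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{KrS} N. V. Krylov and M. V. Safonov, An estimate for the probability of a diffusion process hitting a set of positive measure, \emph{Dokl. Akad. Nauk SSSR} 245 (1979), 18--20.
\bibitem{LL} K.-A. Lee and S.-C. Lee, The Wiener criterion for fully nonlinear elliptic equations, arXiv:2301.00960.
\bibitem{LMW} J. G. Llorente, J. J. Manfredi and J.-M. Wu, $p$-harmonic measure is not additive on null sets, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 4 (2005), 357--373.
\bibitem{MS} A. Maitra and W. Sudderth, The gambler and the stopper, in \emph{Statistics, Probability and Game Theory}, IMS Lecture Notes Monogr. Ser. 30, 1996, 191--208.
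\bibitem{M70} D. A. Martin, Measurable cardinals and analytic games, \emph{Fund. Math.} 66 (1970), 287--291.
\bibitem{M75} D. A. Martin, Borel determinacy, \emph{Ann. of Math.} 102 (1975), 363--371.
\bibitem{M98} D. A. Martin, The determinacy of Blackwell games, \emph{J. Symbolic Logic} 63 (1998), 1565--1581.
\bibitem{NN} A. Neufeld and M. Nutz, Nonlinear L\'evy processes and their characteristics, \emph{Trans. Amer. Math. Soc.} 369 (2017), 69--95.
\bibitem{NZ} M. Nutz and J. Zhang, Optimal stopping under adverse nonlinear expectation and related games, \emph{Ann. Appl. Probab.} 25 (2015), 2503--2534.
\bibitem{P1} M. Perninge, A nonlinear Snell envelope representation for path-dependent controller-stopper games, arXiv:2606.10494.
\bibitem{P2} M. Perninge, Feedback stopping rules in path-dependent controller-stopper games, arXiv:2607.22882.
\bibitem{Wo} T. H. Wolff, Gap series constructions for the $p$-Laplacian, \emph{J. Anal. Math.} 102 (2007), 371--394.
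\bibitem{Za} J. Zapletal, Potential theory and forcing, arXiv:math/0502394.
\end{thebibliography}

\end{document}
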